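# Exact asymptotic values for random coverage problems on the real line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limiting optimal value of the $p$-coverage problem on the line, with equal radii and $p$ proportional to the size of the instance, in two random models. The first has exponential setup costs at equally spaced points. The second has Poisson demands with unit or geometric penalties and freely placed centers. We also prove central limit theorems with explicit variances (in the second model, away from the breakpoints of the limit), and we obtain large-radius limits for wider classes of distributions.

*facility location, coverage problems, probabilistic analysis, loss systems*

## 0. Introduction

Hassin and Tamir [7] solved the $p$-coverage problem on the line by dynamic programming and by a parametric greedy method. Later algorithms for it and for related problems appear in [2,3,9]. We ask what these algorithms return on a large random instance when $p$ is proportional to its size. In this range, probabilistic analyses of location problems usually show that a limiting constant exists without identifying it; see, e.g., [8].

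We answer the question for random versions of the two subcases singled out in [7]. In each of them the Lagrangian relaxation is a loss system with constant holding times. When the setup costs are exponential, the radius determines the number of servers and the multiplier is the holding time. The optimum is then given by the zeros of a Laguerre polynomial. When the demands are Poisson, the two roles are exchanged. We compute the limiting cumulant generating function of both systems near the origin, and this yields the variance of the optimum as well. Finally, for equally spaced points and large radii, we relax the distributional assumptions.

Two special cases of the first-order results were known. Gamarnik, Nowicki and Swirszcz [6] found the limiting maximum weight of an independent set on a cycle with exponential weights. By complementation, this is our first model with windows of two points and no bound on the number of centers. Borst and Bradonjić [1] observed that the largest $k$-colorable subgraph of a random geometric graph on the line is given by Erlang's loss formula. Combined with the duality in [7], this gives the limiting value in our second model for unit penalties.

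The asymptotic variance of the traffic carried by a loss system is known for exponential holding times [4], and has been approximated for other holding times [13]. We know of no earlier exact formula for constant holding times and several servers. Our method is the Bethe ansatz. The determinant and the parametric series below are modeled on those found for the exclusion process by Schütz [12] and by Derrida and Lebowitz [5]. The choice of geometric penalties is suggested by the batch queues in [11].

## 1. The general model

We are given demand points $v_1<\dots<v_n$ with penalties $b_i\in[0,\infty]$, and finitely many sites with setup costs $C_j\ge0$. A center covers the points within distance $r$ of it. The cost $c(S)$ of a set $S$ of centers is the sum of its setup costs and the penalties of the uncovered points. Define
$$V(p)=\min\{c(S):|S|\le p\},\qquad g(\lambda)=\min_S\{c(S)+\lambda|S|\},\quad\lambda\ge0 .$$
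The function $g$ is concave. We use two facts from [7, Section 4], where the multiplier has the opposite sign. Both depend only on the consecutive 1's property, so the sites need not be the demand points. First, whenever $V(p)$ is finite,
$$V(p)=\max_{\lambda\ge0}\{g(\lambda)-\lambda p\}.\tag{1.1}$$
Second, $g(\lambda)$ is the maximum of $\sum y_i$, where $0\le y_i\le b_i$ and the $y_i$ of the points covered by site $j$ sum to at most $C_j+\lambda$. This maximum is attained by making $y_1,y_2,\dots$ in turn as large as possible.

**Subcase I.** The sites are $1,\dots,n$, and the $C_j$ are independent exponential variables with mean 1. Every *window* of $m$ consecutive sites must contain a center, where $m\ge2$. We write $V_n(p)$ and $g_n(\lambda)$.

For $m=2r+1$ this is the model with $v_i=i$ and $b_i=\infty$, except that the first and last $r$ points are exempt. Without the exemption the optimum lies between $V_n(p)$ and $V_n(p-2)+C_1+C_n$, and our limit theorems are unaffected.

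**Subcase II.** The demand points form a Poisson process of rate $\rho>0$ on $[0,T]$, and $r=1/2$. The penalties are independent positive integers with $\Pr(b_i\ge j)=q^{j-1}$, where $0\le q<1$. Thus $q=0$ gives unit penalties. Centers have no setup cost and may be placed anywhere. It suffices to use the sites $v_i-1/2$. We write $V_T(p)$ and $g_T(\lambda)$.

We associate a loss system with each subcase. There are $k$ servers, initially idle. A server that is seized remains busy for exactly $\tau\ge0$ time units. Let $A(t)$ be the total number of seizures in $[0,t]$, and let $s$ denote the current number of idle servers.

- In *System I*, for each $y=1,\dots,s$, a group of $y$ servers is seized at rate 1.
- In *System II*, batches distributed as the $b_i$ arrive at rate $\rho$. A batch of size $b$ seizes $\min\{b,s\}$ servers.

**Lemma 1.** (i) *In Subcase I with $n\ge m$,*
$$g_n(\lambda)=\lambda+\min\{t:A(t)>n-m\},$$
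*where $A$ is the process of System I with $k=m$ and $\tau=\lambda$.*

(ii) *In Subcase II, for each integer $k\ge1$, almost surely $g_T(k)=A(T)$, where $A$ is the process of System II with $k$ servers and $\tau=1$.*

**Proof.** (i) Extend the sequence $C_j$ to all $j\ge1$. Set $D(0)=0$ and
$$D(j)=\lambda+C_j+M(j),\qquad M(j)=\min\{D(i):\max(0,j-m)\le i<j\}.$$
Then $D(j)$ is the least cost of a chain of sites from 0 to $j$ with steps of length at most $m$. A chain that passes a window visits it. Therefore
$$M(j)=\min_{i\ge j-m}D(i),\qquad g_n(\lambda)=\min_{i>n-m}D(i).$$

Now regard cost as time. Say that site $j\ge1$ *opens* at time $M(j)$ and *fires* at time $M(j)+C_j=D(j)-\lambda$. Let $A(t)$ be the largest site that has fired by time $t$, or 0 if there is none. The formula for $g_n(\lambda)$ follows.

It remains to identify the law of $A$. Site $j$ has opened by time $t\ge0$ exactly when $j\le A(t-\lambda)+m$. Hence the open sites beyond $A(t)$ are $A(t)+1,\dots,A(t)+s$, where
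$$s=m-\bigl(A(t)-A(t-\lambda)\bigr).$$
None of them has fired. Since the exponential distribution has no memory, each fires at rate 1 given the past. Thus $A$ jumps by each $y\le s$ at rate 1, and $s$ is the number of idle servers in System I.

(ii) Among the sites covering $v_i$, the site $v_i-1/2$ covers the largest set of earlier points. The greedy rule is therefore
$$y_i=\min\Bigl\{b_i,\ k-\sum_{l<i:\ v_l\ge v_i-1}y_l\Bigr\}.$$
Almost surely, this is the number of servers seized at time $v_i$. ∎

For $q=0$, the last observation is the one made in [1].

## 2. The loss systems

Define a sign $\varepsilon$ and two functions as follows:
$$\begin{array}{llll}
\text{System I:}&\varepsilon=1,&w(u)=\dfrac{u}{1-u},&R(u)=\dfrac1{1-u};\\[3mm]
\text{System II:}&\varepsilon=-1,&w(u)=\dfrac{\rho(1-q)u}{1-qu},&R(u)=\dfrac{1-qu}{1-u}.
\end{array}$$
Let $\Phi=Re^{\tau w}$. Writing $[u^i]f$ for the coefficient of $u^i$ in $f$, put
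$$P_j=[u^{jk}]\,\Phi^j,\qquad Q_j=[u^{jk-1}]\,w'\Phi^j .\tag{2.1}$$

**Theorem 1.** *For either system, the equations*
$$\varepsilon\theta=\sum_{j\ge1}P_j\frac{z^j}{j},\qquad \varepsilon\Lambda=\sum_{j\ge1}Q_j\frac{z^j}{j}\tag{2.2}$$
*define an analytic function $\Lambda(\theta)$ near $\theta=0$. As $\theta\to0$ through real values,*
$$\sup_{T\ge0}\bigl|\log \mathrm E\,e^{\theta A(T)}-T\Lambda(\theta)\bigr|\to0 .$$
*Consequently, $(A(T)-\mu T)/\sqrt T$ converges in distribution to $N(0,\sigma^2)$, where*
$$\mu=\frac{Q_1}{P_1},\qquad \sigma^2=\varepsilon\,\frac{P_1Q_2-P_2Q_1}{P_1^3}.\tag{2.3}$$
*Moreover, for each $c>0$, $\Pr(|A(T)-\mu T|>cT)$ decays exponentially in $T$.*

**Proof.** We construct a martingale $e^{\theta A(t)-\Lambda t}h(X(t))$, where $X(t)$ is the state of the system and $h$ is close to 1.

*Step 1: the roots.* Since $\Phi(0)=1$, the map $u\mapsto u\Phi(u)^{-1/k}$ has an analytic inverse $U$ near 0. For small real $z\ne0$, let $\zeta_1,\dots,\zeta_k$ be the $k$th roots of $z$, and set $u_a=U(\zeta_a)$. These numbers are distinct and nonzero, and
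$$u_a^k=zR(u_a)e^{\tau w(u_a)}.\tag{2.4}$$
If $f$ is analytic near 0 and $f(0)=0$, Lagrange inversion gives $[\zeta^i]f(U(\zeta))=i^{-1}[u^{i-1}]f'\Phi^{i/k}$. Summation over $a$ retains only the multiples of $k$, so
$$\sum_a f(u_a)=\sum_{j\ge1}\frac{z^j}{j}[u^{jk-1}]f'\Phi^j .$$
The choices $f=k^{-1}\log\Phi$ and $f=w$ give the two series in (2.2). These series therefore converge near 0, and the first is invertible because $P_1>0$. Using $u_a=\zeta_a\Phi(u_a)^{1/k}$, we obtain
$$\prod_a u_a=(-1)^{k-1}ze^{\varepsilon\theta},\qquad \Lambda=\varepsilon\sum_a w(u_a).\tag{2.5}$$

*Step 2: the determinant.* For functions $f_1,\dots,f_k$ of $u$, write $|f_1,\dots,f_k|$ for $\det(f_j(u_a))_{a,j}$. For $x\in\mathbb R^k$ define
$$H(x)=\begin{cases}\bigl|e^{-wx_1},\,ue^{-wx_2},\dots,u^{k-1}e^{-wx_k}\bigr|&\text{in System I,}\\[1mm]
\bigl|u^{k-1}e^{wx_1},\,u^{k-2}e^{wx_2},\dots,e^{wx_k}\bigr|&\text{in System II.}\end{cases}$$
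Up to sign, $H(0)$ is a nonzero Vandermonde determinant. Let $h(x)=H(x)/H(0)$. This ratio is symmetric in the $u_a$, which form a set closed under conjugation. Hence $h$ is real.

We claim that $h\to1$ uniformly on $[0,\tau]^k$ as $z\to0$. In both determinants, replace row $a$ by the divided differences at $u_1,\dots,u_a$. The ratio is unchanged, and the entry $(a,j)$ tends uniformly to $[u^{a-1}]f_j$. If the columns are ordered by increasing power of $u$, the limit matrix is triangular with unit diagonal, because $w(0)=0$. This proves the claim.

Adding $c$ to every $x_j$ multiplies row $a$ by $e^{-\varepsilon cw(u_a)}$. Therefore, by (2.5),
$$-\sum_{j=1}^k\partial_jH=\Lambda H.\tag{2.6}$$

*Step 3: the idle servers.* The state $X(t)$ is the vector $x_1\le\dots\le x_k$ of residual holding times. The idle servers correspond to $x_1=\dots=x_s=0$, and the other coordinates decrease at unit speed. For $0\le j\le s$ put
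$$H_j=e^{\theta j}H(x_{j+1},\dots,x_k,\tau,\dots,\tau).$$
The argument here is the state after $j$ servers are seized. We show that, for $1\le j\le s$,
$$\partial_jH+H_j-H_0=0\quad\text{in System I,}\tag{2.7a}$$
$$\partial_jH+\rho q^{j-1}(H_j-H_{j-1})=0\quad\text{in System II.}\tag{2.7b}$$
Let $*$ stand for columns $j+1,\dots,k$ of $H(x)$.

In System I, multiply row $a$ of the determinant in $H_j$ by $u_a^j$. Its first $k-j$ columns become $*$. By (2.4), the last $j$ become $zR,zRu,\dots,zRu^{j-1}$. Moving these to the front gives the sign $(-1)^{j(k-j)}=(-1)^{j(k-1)}$. By (2.5) all scalar factors cancel, and
$$H_j=|R,Ru,\dots,Ru^{j-1},*|.$$
Subtract from each of the first $j-1$ columns its successor. Since $R(1-u)=1$ and $R=1+w$,
$$H_j=|1,u,\dots,u^{j-2},(1+w)u^{j-1},*|=H_0-\partial_jH .$$
This is (2.7a).

In System II, divide row $a$ by $u_a^j$ and use $e^{\tau w}=u^k/(zR)$ at the roots. The same cancellation gives
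$$H_j=|u^{k-1}/R,\dots,u^{k-j}/R,*|.$$
Since $x_j=0$, the corresponding expression for $H_{j-1}$ differs only in column $j$, which is $u^{k-j}$. Write $\langle f_1,\dots,f_j\rangle=|\chi f_1,\dots,\chi f_j,*|$, where $\chi=u^{k-j}/(1-qu)$, and let
$$\Delta(t)=\langle(1-tu)u^{j-1},\dots,(1-tu)u,\ u\rangle .$$
Then
$$H_j-H_{j-1}=-(1-q)\Delta(1),\qquad \partial_jH=\rho(1-q)\Delta(q).$$
When $\Delta(t)$ is expanded by linearity in its columns, only one term has distinct powers of $u$. Hence $\Delta(t)=(-t)^{j-1}\langle u^j,\dots,u\rangle$, and (2.7b) follows.

*Step 4: the martingale.* The drift of $e^{\theta A(t)}H(X(t))$, divided by $e^{\theta A(t)}$, is $-\sum_{j>s}\partial_jH$ plus a jump term. In System I the jump term is $\sum_{j=1}^s(H_j-H_0)$. In System II it is
$$\rho\,\mathrm E\bigl(H_{\min\{b,s\}}-H_0\bigr)=\sum_{j=1}^s\rho q^{j-1}(H_j-H_{j-1}).$$
By (2.7), both equal $-\sum_{j\le s}\partial_jH$. By (2.6), the total is $\Lambda H$.

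The jump rates and sizes are bounded and $h$ is smooth. Therefore $e^{\theta A(t)-\Lambda t}h(X(t))$ is a martingale with initial value 1. For small $\theta$ it follows that
$$\frac1{\max h}\le e^{-\Lambda T}\,\mathrm E\,e^{\theta A(T)}\le\frac1{\min h},$$
where the extrema are over $[0,\tau]^k$. Step 2 now gives the first assertion.

From (2.2), $\Lambda'(0)=\mu$ and $\Lambda''(0)=\sigma^2$. Taking $\theta=t/\sqrt T$ shows that the moment generating function of $(A(T)-\mu T)/\sqrt T$ tends to $e^{\sigma^2t^2/2}$. The last assertion is Chernoff's bound with a small fixed $\theta$ of either sign. ∎

The variance $\sigma^2$ is positive, by the central limit theorem for regenerative processes. Indeed, the system regenerates whenever it empties, and each cycle starts with an exponential idle period independent of the rest of the cycle. For System I, the mean $\mu$ also follows from the product form in [10].

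System II with $q=0$ and $\tau=1$ is the classical $M/D/k/k$ system. Let
$$e_k=\sum_{i=0}^k\frac{\rho^i}{i!},\qquad B_k=\frac{\rho^k}{k!\,e_k},$$
so that $B_k$ is Erlang's loss probability. Then (2.3) reads
$$\mu=\rho(1-B_k),\qquad \sigma^2=\frac{\rho}{e_k^2}\sum_{i=0}^{2k}\bigl(1-(2k+1-i)B_k\bigr)\frac{(2\rho)^i}{i!}.\tag{2.8}$$
For $k=1$ this gives $\sigma^2=\rho/(1+\rho)^3$, in agreement with renewal theory. Formula (2.8) also supplies the asymptotic variance for the one-dimensional coloring problem of [1].

## 3. The case of random setup costs

The Laguerre polynomials are defined by
$$\sum_{i\ge0}L_i^{(a)}(x)u^i=(1-u)^{-a-1}e^{-xu/(1-u)},$$
and for $a>-1$ their zeros are positive [14]. For System I with $k=m$ and $\tau=\lambda$, (2.1) becomes
$$P_1=L_m^{(0)}(-\lambda),\quad Q_1=L_{m-1}^{(2)}(-\lambda),\quad P_2=L_{2m}^{(1)}(-2\lambda),\quad Q_2=L_{2m-1}^{(3)}(-2\lambda).$$
By Lemma 1, $\Pr(g_n(\lambda)\le t+\lambda)=\Pr(A(t)>n-m)$. Applying Theorem 1 with $t=n/\mu+x\sqrt n$, we get
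$$\frac{g_n(\lambda)-n\gamma(\lambda)}{\sqrt n}\Rightarrow N(0,\omega^2(\lambda)),\qquad \gamma=\frac{P_1}{Q_1},\quad\omega^2=\frac{P_1Q_2-P_2Q_1}{Q_1^3}.\tag{3.1}$$
This solves the relaxed model. To restore the bound $p$ we need the shape of $\gamma$.

The coefficients of $\lambda^i/i!$ in $P_1$ and $Q_1$ are $\binom mi$ and $\binom{m+1}{i+2}$, respectively. They satisfy
$$(m+1)i\binom{m+1}{i+1}+(i+2)\binom{m+1}{i+2}=m(i+1)\binom{m+1}{i+1}=m(m+1)\binom mi .$$
Hence $m(m+1)P_1=((m+1)\lambda+2)Q_1+\lambda\,dQ_1/d\lambda$. Let $\xi_1,\dots,\xi_{m-1}$ be the zeros of $L^{(2)}_{m-1}$. Then
$$\gamma(\lambda)=\frac\lambda m+\frac1{m(m+1)}\Bigl(2+\sum_{i=1}^{m-1}\frac\lambda{\lambda+\xi_i}\Bigr).\tag{3.2}$$
In particular, $\gamma''<0$ on $[0,\infty)$. The first two coefficients of $Q_1$ give $\sum1/\xi_i=(m-1)/3$. Thus $\gamma'$ decreases from
$$\alpha_0=\frac{2(2m+1)}{3m(m+1)}$$
to the limit $1/m$.

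The maximizer in (1.1) is random, so we also need to control the increments of $g_n$.

**Lemma 2.** *For $t\ge0$ in a bounded set and $1/n\le\delta\le1$, the difference $g_n(t+\delta)-g_n(t)$ has mean $n(\gamma(t+\delta)-\gamma(t))+O(1)$ and standard deviation $O(\sqrt{\delta n})$.*

**Proof.** Cut a block of consecutive sites after site $i$. Every window crossing the cut contains $i$. Therefore the relaxed values of the block and of its two parts satisfy
$$0\le g(t)-g_{\rm left}(t)-g_{\rm right}(t)\le t+C_i.\tag{3.3}$$
Thus $\mathrm Eg_n(t)$ is superadditive and $\mathrm Eg_n(t)+t+1$ is subadditive. Also, $\mathrm Eg_n(t)/n\to\gamma(t)$, by (3.1) and the uniformly integrable bound $g_n(t)/n\le t+\sum C_j/n$. Fekete's lemma gives $|\mathrm Eg_n(t)-n\gamma(t)|\le t+1$. This proves the first assertion.

Choose $d$ with $2^d\le\delta n<2^{d+1}$, and bisect $\{1,\dots,n\}$ recursively for $d$ levels. The difference in the lemma is the sum of the corresponding differences on the $2^d$ final blocks, plus one error for each bisection. The former are independent and lie in $[0,3]$, since a final block has at most $2/\delta+1$ sites. By (3.3), the errors have bounded second moments. Errors on the same level are independent, since they depend on disjoint blocks. The standard deviation is therefore $O(\sum_{i\le d}2^{i/2})=O(\sqrt{\delta n})$. ∎

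**Theorem 2.** *In Subcase I, fix $m\ge2$ and $\alpha>1/m$, and let $p=\alpha n+o(\sqrt n)$. If $\alpha\ge\alpha_0$, set $\lambda=0$. Otherwise let $\lambda$ be the unique positive solution of*
$$\sum_{i=1}^{m-1}\frac{\xi_i}{(\lambda+\xi_i)^2}=(m+1)(\alpha m-1).$$
*Then $(V_n(p)-n\nu)/\sqrt n$ converges in distribution to $N(0,\omega^2(\lambda))$, where*
$$\nu=\frac1{m(m+1)}\Bigl(2+\sum_{i=1}^{m-1}\Bigl(\frac\lambda{\lambda+\xi_i}\Bigr)^2\Bigr).$$

**Proof.** By (3.2), the equation for $\lambda$ is $\gamma'(\lambda)=\alpha$, and in both cases $\nu=\gamma(\lambda)-\alpha\lambda$. Let $G(t)=g_n(t)-tp$. In view of (3.1), it suffices to show that $(V_n(p)-G(\lambda))/\sqrt n\to0$ in probability. Fix $\eta>0$ and put $\delta=\eta n^{-1/4}$.

Suppose first that $\lambda>0$. Lemma 2 and Taylor's formula give
$$\frac{G(\lambda)-G(\lambda\pm\delta)}{\sqrt n}\to\tfrac12|\gamma''(\lambda)|\eta^2\quad\text{in probability.}\tag{3.4}$$
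When both differences are positive, the concave function $G$ attains its maximum in $[\lambda-\delta,\lambda+\delta]$. This maximum exceeds $G(\lambda)$ by at most the larger difference. Hence, by (1.1), with probability tending to 1,
$$0\le V_n(p)-G(\lambda)\le|\gamma''(\lambda)|\eta^2\sqrt n .$$

If $\lambda=0$, let $p'=\lfloor n\gamma'(\delta)\rfloor$. Then $\alpha_0n-p'$ is positive and of order $n^{3/4}$, so $p'\le p$ for large $n$. Apply the same argument to $g_n(t)-tp'$ at the three points $0,\delta,2\delta$. With probability tending to 1 we get
$$g_n(0)\le V_n(p)\le V_n(p')\le g_n(0)+2|\gamma''(0)|\eta^2\sqrt n .$$
Since $\eta$ is arbitrary, the theorem follows. ∎

For $\alpha\ge\alpha_0$ the bound on the number of centers is asymptotically redundant, and
$$\nu=\frac2{m(m+1)},\qquad \omega^2=\frac{4(2m+1)}{3m^2(m+1)^2}.$$
For $m=2$ we have $\xi_1=3$, so
$$\nu=\tfrac13+\tfrac16\bigl(1-3\sqrt{2\alpha-1}\bigr)^2,\qquad \tfrac12<\alpha\le\tfrac59 .$$
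The endpoint $\alpha=5/9$, $\nu=1/3$ is complementary to the density $4/9$ and weight $2/3$ found in [6] for independent sets in 2-regular graphs.

## 4. The case of random demands

Let $\mu_k$ and $\sigma_k^2$ be given by (2.3) for System II with $k$ servers and $\tau=1$. Put $\mu_0=\sigma_0=0$.

**Theorem 3.** *In Subcase II, let $T\to\infty$ and $p/T\to\alpha>0$. Then*
$$\frac{V_T(p)}T\to\max_{k=0,1,\dots}\{\mu_k-\alpha k\}\quad\text{in probability.}$$
*Suppose that $\alpha$ is not one of the numbers $\mu_j-\mu_{j-1}$. Then the maximizer $k$ is unique, and $V_T(p)=g_T(k)-kp$ except with probability exponentially small in $T$. In this case*
$$\frac{V_T(p)-\mu_kT+kp}{\sqrt T}\Rightarrow N(0,\sigma_k^2).$$

**Proof.** By (1.1), $V_T$ is convex in $p$. Hence the maximum in (1.1) is attained at $\lambda=V_T(p)-V_T(p+1)$, which is an integer. Thus
$$V_T(p)=\max_{k=0,1,\dots}\{g_T(k)-kp\}.\tag{4.1}$$
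By Lemma 1 and Theorem 1, $g_T(k)/T\to\mu_k$, with exponentially small probabilities for any fixed deviation. The sequence $\mu_k$ is therefore nondecreasing and concave. It is bounded by $\rho/(1-q)$, so its increments tend to 0.

Choose $K$ with $\mu_{K+1}-\mu_K<\alpha$. With probability tending to 1, $g_T(K+1)-g_T(K)<p$. By concavity, only the values $k\le K$ then matter in (4.1). This proves the first assertion.

If no increment equals $\alpha$, concavity makes the maximizer $k$ unique. Except with exponentially small probability, the $k$th term of (4.1) exceeds its neighbors and is therefore the maximum. Theorem 1 completes the proof. ∎

The limiting trade-off curve is thus piecewise linear, whereas in Subcase I it is smooth and strictly convex for $1/m<\alpha<\alpha_0$. For unit penalties, the fraction of the demand points that can be covered tends to
$$\min_{k=0,1,\dots}\{B_k+k\alpha/\rho\},$$
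and $\sigma_k^2$ is given by (2.8). For example, take $\rho=2$ and $\alpha=1/4$, so that the centers can reach a quarter of the segment. Then $k=3$, and the limiting covered fraction is $89/152\approx0.586$.

## 5. General distributions and large radii

We now take the demand points $1,\dots,n$ and let the window length $m$ grow after $n\to\infty$. Let $I_0$ and $I_2$ be the modified Bessel functions. Let $\varphi$ and $\Psi$ be the standard normal density and distribution function.

**Theorem 4.** *Let $p/n\to a/m$.*

(i) *In Subcase I, replace the setup costs by independent nonnegative variables with a common distribution $F$. Assume that $F$ has a finite mean and that $F(c)/c\to1$ as $c\downarrow0$. If $a>1$, then $V_n(p)/n$ converges in probability to a constant $\nu_m$, and*
$$\lim_{m\to\infty}m^2\nu_m=\max_{t\ge0}\Bigl\{\frac{tI_0(2\sqrt t)}{I_2(2\sqrt t)}-at\Bigr\},$$
*where the fraction is read as 2 at $t=0$.*

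(ii) *Suppose that there are no setup costs and that a center covers $m$ consecutive points. Let the penalties be independent, identically distributed and nonnegative, with mean $\bar b$ and standard deviation $\sigma_b\in(0,\infty)$. If $0<a<1$, the maximum covered penalty divided by $n$ converges in probability to a constant. As $m\to\infty$, this constant equals*
$$a\bar b+\frac{\sigma_b}{\sqrt m}\Bigl(\min_{\beta\in\mathbb R}\Bigl\{a\beta+\frac{\varphi(\beta)}{\Psi(\beta)}\Bigr\}+o(1)\Bigr).$$

**Proof.** We use two elementary facts.

(A) Cut the segment into blocks of $l\ge2$ window lengths. Suppose that a random quantity is at least the sum of its i.i.d. values on the blocks. Suppose also that the excess is at most a sum of i.i.d. errors, one for each cut, with mean at most $K$. If this holds for all $l$, the law of large numbers shows that the quantity per window length converges in probability to a constant. This constant is within $K/l$ of the expected block value divided by $l$.

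(B) If concave functions converge pointwise to a continuous function that tends to $-\infty$ at infinity, then their maxima converge. The same holds for convergence in probability.

(i) Let $m'=\lceil m/2\rceil$, and let $Y$ be the minimum of $m'$ setup costs. Then
$$\mathrm E(mY)^2=2m^2\int_0^\infty c\,(1-F(c))^{m'}dc$$
is bounded for $m\ge3$. Indeed, $F(c)\ge c/2$ on some interval $[0,c_0]$, and the rest of the integral is at most $(1-F(c_0))^{m'-2}(\mathrm EC_1)^2$.

A window crossing a cut contains all of the $m'$ sites adjacent to the cut on one side. Adding the cheapest such site on each side therefore serves all crossing windows. Hence (A) applies to $m\,g_n(t/m)$, with $K$ independent of $m$. We obtain $m^2g_n(t/m)/n\to\Gamma_m(t)$, where
$$\bigl|\Gamma_m(t)-l^{-1}\,\mathrm E\,m\,g_{lm}(t/m)\bigr|\le K/l.\tag{5.1}$$

Fix $l$ and $t$. Divide a block into consecutive groups of $m'$ sites, and select the cheapest site in each complete group. This is a feasible solution with at most $2l$ centers. Thus $m\,g_{lm}(t/m)$ has bounded second moments. In particular, the largest setup cost in an optimal solution tends to 0 in probability as $m\to\infty$.

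Write $C_j=F^{-1}(1-e^{-E_j})$, where the $E_j$ are exponential. The ratio $C_j/E_j$ is close to 1 whenever either variable is small. Evaluating the optimal solution for each set of costs under the other set shows that the ratio of the two block values tends to 1 in probability. By uniform integrability, the two expectations in (5.1) differ by $o(1)$.

Letting $l\to\infty$, we see that $\Gamma_m(t)$ has the same limit as in the exponential case. By (3.1), this limit is
$$\lim_{m\to\infty}\frac{m^2L_m^{(0)}(-t/m)}{L_{m-1}^{(2)}(-t/m)}=\frac{\sum_i t^i/(i!)^2}{\sum_i t^i/(i!\,(i+2)!)}=\frac{tI_0(2\sqrt t)}{I_2(2\sqrt t)} .$$
It is asymptotic to $t$ for large $t$. Selecting every $m$th site also gives $\Gamma_m(t)\le t+m\,\mathrm EC_1$. Since $a>1$, we may apply (B) to (1.1), first as $n\to\infty$ and then as $m\to\infty$. This proves (i).

(ii) By (1.1), the maximum covered penalty is $\min_{\lambda\ge0}\{W(\lambda)+\lambda p\}$, where $W(\lambda)$ is the maximum of the covered penalty minus $\lambda|S|$. Overlapping windows can be pushed to the right until they are disjoint. Hence, up to the penalties of the last $m$ points, we may compute $W$ over disjoint windows inside the segment.

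Put $\lambda=\bar bm+\beta\sigma_b\sqrt m$ and
$$Z(t)=\frac{1}{\sigma_b\sqrt m}\sum_{i\le mt}(b_i-\bar b).$$
On the first block, $W/(\sigma_b\sqrt m)$ equals
$$J_l(Z)=\sup\sum_i\bigl(Z(t_i+1)-Z(t_i)-\beta\bigr),$$
where the supremum is over families of disjoint intervals $(t_i,t_i+1]\subseteq(0,l]$. The functional $J_l$ is Lipschitz in $\beta$ and in the uniform norm of $Z$. By Donsker's theorem and Doob's $L^2$ inequality, $\mathrm EJ_l(Z)$ tends to its value $j_l$ for Brownian motion.

At most one selected window crosses any cut. Doob's inequality bounds the mean of its largest possible normalized gain, uniformly in $m$. By (A), the normalized gain per window length converges to a constant $\kappa_m(\beta)$, which is within $K/l$ of $\mathrm EJ_l(Z)/l$. Consequently, $\lim_m\kappa_m(\beta)$ and $\lim_l j_l/l$ exist and are equal.

To identify the limit, apply the same argument to Subcase II with $q=0$ and $\rho\to\infty$. Take $\lambda=k=\lceil\rho+\beta\sqrt\rho\rceil$, and let $Z$ be the centered Poisson process divided by $\sqrt\rho$. The numbers $j_l$ are the same. By Lemma 1 and (2.8), the normalized gain per unit length is
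$$\sqrt\rho\,B_k=\frac{\sqrt\rho\,\Pr(\Pi=k)}{\Pr(\Pi\le k)},$$
where $\Pi$ is Poisson with mean $\rho$. The local and ordinary central limit theorems show that this tends to $\varphi(\beta)/\Psi(\beta)$.

By (B), the covered penalty per point converges to
$$a\bar b+\frac{\sigma_b}{\sqrt m}\min\{\kappa_m(\beta)+a\beta:\ \beta\ge-\bar b\sqrt m/\sigma_b\}.$$
The functions $\kappa_m$ are convex, and $\varphi(\beta)/\Psi(\beta)\ge\max\{0,-\beta\}$. Since $0<a<1$, a second application of (B) proves (ii). ∎

We have not determined the limit law at the breakpoints excluded in Theorem 3, which requires the joint distribution of systems with different numbers of servers. The reduction in Lemma 1 also does not cover the $p$-median model, or Subcase II with centers restricted to the Poisson points.

## References

[1] S. Borst and M. Bradonjić, "Scaling laws for maximum coloring of random geometric graphs", arXiv:1611.05070, 2016.

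[2] J. Brank and T. Hočevar, "Cardinality-constrained interval stabbing problem", arXiv:2611.34089, 2026.

[3] S. Chi and J. Lian, "A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs", arXiv:2611.37194, 2026.

[4] D.J. Daley, J.S.H. van Leeuwaarden and Y. Nazarathy, "BRAVO for many-server QED systems with finite buffers", arXiv:1308.0933, 2013.

[5] B. Derrida and J.L. Lebowitz, "Exact large deviation function in the asymmetric exclusion process", *Phys. Rev. Lett.* **80** (1998) 209–213.

[6] D. Gamarnik, T. Nowicki and G. Swirszcz, "Maximum weight independent sets and matchings in sparse random graphs. Exact results using the local weak convergence method", *Random Structures Algorithms* **28** (2006) 76–106.

[7] R. Hassin and A. Tamir, "Improved complexity bounds for location problems on the real line", *Oper. Res. Lett.* **10** (1991) 395–402.

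[8] D. Hochbaum and J.M. Steele, "Steinhaus's geometric location problem for random samples in the plane", *Adv. in Appl. Probab.* **14** (1982) 56–67.

[9] S. van Hoesel and A. Wagelmans, "On the $p$-coverage problem on the real line", *Statist. Neerlandica* **61** (2007) 16–34.

[10] J.S. Kaufman, "Blocking in a shared resource environment", *IEEE Trans. Commun.* **29** (1981) 1474–1481.

[11] J.B. Martin, "Batch queues, reversibility and first-passage percolation", *Queueing Systems* **62** (2009) 411–427.

[12] G.M. Schütz, "Exact solution of the master equation for the asymmetric exclusion process", *J. Statist. Phys.* **88** (1997) 427–445.

[13] R. Srikant and W. Whitt, "Simulation run lengths to estimate blocking probabilities", *ACM Trans. Model. Comput. Simul.* **6** (1996) 7–52.

[14] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence, RI, 1975.
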